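\documentclass[preprint,12pt]{elsarticle}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\al}{\mathsf{a}}
\newcommand{\bo}{\mathsf{b}}
\newcommand{\ca}{\mathsf{c}}
\newcommand{\eproof}{\hfill\rule{2mm}{2mm}\medskip}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}

\begin{frontmatter}

\title{Structural Consensus of Single-Input Linear Agents on All Rooted Directed Networks: A Necessary and Sufficient Condition for Scalar Coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Encrypted consensus protocols hide states behind secret coupling weights, so the agents must agree however these weights vary within prescribed positive intervals. This property is known as structural consensus. We study it for identical single-input discrete-time linear agents with identical linear time-invariant controllers, coupled through one scalar per agent. We prove that every directed network with a spanning tree admits a suitable static gain if and only if the agent is stabilizable, has no eigenvalue outside the unit circle, and its eigenvalues on the circle, if any, form the whole root set of $z^p-1$ or $z^p+1$ for some $p$. Multiplicities are unrestricted, and integrator chains of every order receive explicit gains. If the last condition alone fails, the least controller order that suffices for all networks is exactly the number of missing roots, which may be infinite. The lower bound holds for arbitrarily small weight variations. The controllers can be implemented with Paillier encryption.
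\end{abstract}

\end{frontmatter}

\section{Introduction}

A multi-agent system (MAS) reaches consensus when local interactions drive the states of its agents together. For first order agents, this happens on directed and time-varying networks under mild connectivity assumptions \cite{jadbabaie,olfati,moreau}. For constant coupling weights, higher order agents can be treated through the Laplacian eigenvalues; see \cite{xie} for double integrators and \cite{you,tuna1} for general linear dynamics. In particular, a static coupling synchronizes discrete-time oscillators on every fixed weighted digraph with a spanning tree \cite{tuna1}.

Privacy gives a reason to vary the weights on purpose. Instead of masking the transmitted states by noise \cite{mo}, Ruan, Gao and Wang \cite{ruan} combined the Paillier cryptosystem \cite{paillier} with secret random weights on undirected networks. Fang, Chen and Zamani \cite{fang} carried this approach to directed networks. They introduced \emph{structural consensus}, that is, consensus under every variation of the nonzero weights within given intervals, and stated sufficient conditions for first and second order integrators on leader-following networks. Their second order argument infers convergence of a matrix product from the eigenvalues of its factors. This step is not valid, and Section~\ref{sec-examples} gives a two-agent counterexample to \cite[Theorem~2]{fang}.

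Other results on time-varying networks rely on additional structure. Stochastic matrix methods apply when the input matrix has full row rank \cite{scardovi,qin}. Huang \cite{huang} and Zhang, Chen and Gu \cite{zhang} allow a general input matrix, but require the Laplacian to satisfy $L+L^\mathsf{T}\succeq\mu L^\mathsf{T}L$ with $\mu>0$. This forces $\mathbf 1^\mathsf{T}L=0$, which independent changes of the weights destroy. Valcher and Zorzan \cite{valcher} treat single-input agents in continuous time on connected undirected graphs. Scardovi and Sepulchre \cite{scardovi} cover all stabilizable agents without exponentially unstable modes, using dynamic controllers that exchange vectors of the full state dimension. Hansson and Tegling \cite{hansson} treat continuous-time integrator chains with multi-hop information. Examples in which particular static couplings fail appear in \cite{scardovi,tuna2,zhang}, but they do not exclude a better choice of gain.

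This paper determines which single-input discrete-time linear agents can achieve structural consensus on every directed network with a spanning tree. The controller is linear, time-invariant and common to all agents, and it exchanges one scalar. It may be tuned to the network and to the weight intervals. Controllers of order zero are exactly the static relative state feedbacks, including those of \cite{fang}. Let $\ell^*$ be the least number of points that must be added to the agent's eigenvalues on the unit circle to obtain all roots of some $z^p\pm1$, with $\ell^*=0$ if there are no such eigenvalues. Theorem~\ref{th-main} states that order $\ell$ suffices for every network if and only if the agent is stabilizable, its spectral radius is at most one, and $\ell\ge\ell^*$.

The sufficient part gives explicit static gains and exponential convergence for integrator chains of any order. It needs neither a leader nor a constant left eigenvector of the Laplacian, whose absence was regarded in \cite{fang} as the obstacle to second order consensus. The proof combines the low-gain idea \cite{lin} with a small-gain argument. Such an argument was used in $\ell_2$ in \cite{zhang}; here it is applied to the spread of the outputs, the classical measure of first order disagreement \cite{moreau}. The necessary part constructs a single leader-following network that defeats all controllers of a given order below $\ell^*$, for an arbitrarily small prescribed weight variation. For example, among oscillators with rotation angle $\theta\in(0,\pi)$, static gains suffice for all networks only when $\theta=\pi/2$. When $\theta/\pi$ is irrational, no fixed controller order suffices.

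Section~\ref{sec-problem} sets up the model. Section~\ref{sec-consensus} proves the characterization. Section~\ref{sec-crypto} describes the encrypted exchange and proves a privacy property under ideal encryption. Section~\ref{sec-examples} works out examples, and Section~\ref{sec-conclusion} closes the paper.

\section{Problem Formulation}\label{sec-problem}

Consider a fixed directed graph on $N\ge2$ nodes without self-loops. If $(j,i)$ is an edge, then $j$ is a neighbor of $i$, written $j\in\mathbb N_i$. The graph has a spanning tree of depth at most $D$ if some node, the root, reaches every node by a directed path with at most $D$ edges. It is \emph{leader-following} if, in addition, the root has no neighbor.

A \emph{network} is a graph together with nominal weights $\bar a_{ij}>0$, $j\in\mathbb N_i$. Given
\begin{equation}\label{delta}
0<\delta<\min_{i,\,j\in\mathbb N_i}\bar a_{ij},
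\end{equation}
the weights $a_{ij}[k]$, $k=0,1,\dots$, are \emph{admissible} if $|a_{ij}[k]-\bar a_{ij}|\le\delta$ for $j\in\mathbb N_i$ and $a_{ij}[k]=0$ otherwise. The Laplacian $L[k]$ has off-diagonal entries $-a_{ij}[k]$ and zero row sums.

The agents obey
\begin{equation}\label{agent}
x_i[k+1]=Ax_i[k]+Bu_i[k],\qquad x_i\in\R^n,\quad u_i\in\R .
\end{equation}
A \emph{controller of order} $\ell\ge0$ has a state $\eta_i\in\R^\ell$ at each agent and takes the form
\begin{equation}\label{controller}
\begin{aligned}
y_i[k]&=Kx_i[k]+K_c\eta_i[k],\\
\zeta_i[k]&=\sum_{j\in\mathbb N_i}a_{ij}[k]\,(y_j[k]-y_i[k]),\\
\eta_i[k+1]&=A_c\eta_i[k]+B_c\zeta_i[k],\\
u_i[k]&=C_c\eta_i[k]+D_c\zeta_i[k].
\end{aligned}
\end{equation}
Here $y_i$ and $\zeta_i$ are scalars, and all matrices are real and independent of $i$ and $k$. For $\ell=0$ we may take $D_c=1$, which gives the general static law $u_i=K\sum_ja_{ij}(x_j-x_i)$. The order can always be increased by adding decoupled states that are reset to zero.

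With $\xi_i=(x_i^\mathsf{T},\eta_i^\mathsf{T})^\mathsf{T}$, the equations become
\begin{equation}\label{loop}
\xi_i[k+1]=\hat A\xi_i[k]+\hat B\zeta_i[k],\qquad y_i[k]=\hat K\xi_i[k],
\end{equation}
where
\[
\hat A=\begin{bmatrix}A&BC_c\\0&A_c\end{bmatrix},\qquad
\hat B=\begin{bmatrix}BD_c\\B_c\end{bmatrix},\qquad
\hat K=\begin{bmatrix}K&K_c\end{bmatrix}.
\]
We write
\begin{equation}\label{transfer}
\chi(z)=\det(zI-\hat A),\quad b(z)=\hat K\operatorname{adj}(zI-\hat A)\hat B,\quad G(z)=\frac{b(z)}{\chi(z)} .
\end{equation}

\begin{definition}\label{def-consensus}
The controller \eqref{controller} achieves \emph{structural consensus} if $\xi_i[k]-\xi_j[k]\to0$ for all $i,j$, all initial states and all admissible weights.
\end{definition}

\begin{remark}
For static gains this is the notion of \cite{fang}, except that the weights at time $0$ need not be nominal. This convention lets the first messages be randomized as well. Remark~\ref{rem-nominal} shows that it does not affect the characterization.
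\end{remark}

Let $\rho(A)$ be the spectral radius of $A$, and let $\Lambda$ be the set of its distinct eigenvalues of modulus one.

\begin{definition}
A set $S\subset\mathbb C$ is \emph{complete} if $S=\{z:z^p=c\}$ for some integer $p\ge1$ and some $c\in\{1,-1\}$. If $\Lambda\neq\emptyset$, put
\[
\ell^*(A)=\min\{|S|-|\Lambda| : S\supseteq\Lambda,\ S\text{ complete}\},
\]
with $\min\emptyset=\infty$. If $\Lambda=\emptyset$, put $\ell^*(A)=0$.
\end{definition}

Our first task is to decide, for given $(A,B)$ and $\ell$, whether every network with a spanning tree admits a controller of order $\ell$ achieving structural consensus. Our second task is to evaluate the signals $\zeta_i$ without revealing initial states. The adversary is a coalition of agents that follow the protocol and pool their observations.

\begin{definition}\label{def-privacy}
In a given execution, an agent's \emph{privacy is preserved} against a coalition if every vector in some neighborhood of its initial state $x_i[0]$ is consistent with everything the coalition ever observes.
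\end{definition}

\section{Structural Consensus}\label{sec-consensus}

We first construct controllers and then prove a lower bound on their order. The two results together give the main theorem.

\subsection{Controller Design}

Fix a network with a spanning tree of depth at most $D$, and a number $\delta$ satisfying \eqref{delta}. Put
\[
a_{\min}=\min_{i,\,j\in\mathbb N_i}(\bar a_{ij}-\delta),\qquad
d_{\max}=\max_i\sum_{j\in\mathbb N_i}(\bar a_{ij}+\delta),
\]
and let
\begin{equation}\label{alpha}
0<\epsilon<1/d_{\max},\qquad \alpha=\min\{\epsilon a_{\min},\,1-\epsilon d_{\max}\}.
\end{equation}
For $y\in\R^N$, the spread $\osc y=\max_iy_i-\min_iy_i$ is a seminorm. The following lemma shows that first order averaging tolerates a small perturbation with memory.

\begin{lemma}\label{lem-gain}
Let $p\ge1$ and $c=\pm1$. Let $h_1,h_2,\dots$ be an exponentially decaying real sequence with $\sum_t|h_t|<\alpha^D/D$, and let $\omega[k]\in\R^N$ decay exponentially. Suppose that the weights are admissible, that $y[k]=0$ for $k<0$, and that
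\begin{equation}\label{perturbed}
y[k+p]=c\,(I-\epsilon L[k])\,y[k]+\sum_{t\ge1}h_t\,y[k+p-t]+\omega[k],\quad k\ge0.
\end{equation}
Then $\osc y[k]$ decays exponentially.
\end{lemma}

\noindent{\it Proof:}
Each matrix $I-\epsilon L[k]$ is stochastic, and its entries on the diagonal and on the edges are at least $\alpha$. In a product of any $D$ such matrices, every entry in the column of the root is therefore at least $\alpha^D$. Hence a product of $s$ of them multiplies the spread by at most
\[
\beta_s=(1-\alpha^D)^{\lfloor s/D\rfloor},\qquad\text{where}\quad \sum_{s\ge0}\beta_s=D/\alpha^D.
\]
Write $k=k_0+pT$ with $0\le k_0<p$. Iterating \eqref{perturbed} gives
\begin{align*}
\osc y[k]\le{}&\beta_T\osc y[k_0]+\sum_{s=0}^{T-1}\beta_s\osc\omega[k-(s+1)p]\\
&+\sum_{s=0}^{T-1}\beta_s\sum_{t\ge1}|h_t|\osc y[k-sp-t].
\end{align*}
Choose $\vartheta<1$ so close to $1$ that $\vartheta^{-k}\omega[k]$ is bounded and
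\[
\Gamma:=\Big(\sum_{s\ge0}\beta_s\vartheta^{-ps}\Big)\Big(\sum_{t\ge1}|h_t|\vartheta^{-t}\Big)<1,
\]
both series being convergent. Let $Y_k=\max_{0\le j\le k}\vartheta^{-j}\osc y[j]$. After multiplication by $\vartheta^{-k}$, the first two terms of the bound on $\osc y[k]$ add up to at most a constant $C$, and the third is at most $\Gamma Y_k$. Since $Y_k$ is nondecreasing, $Y_k\le C+\Gamma Y_k$. Thus $\osc y[k]\le C\vartheta^k/(1-\Gamma)$.
\eproof

Suppose now that $(A,B)$ is stabilizable, $\rho(A)\le1$ and $\Lambda\ne\emptyset$. In suitable coordinates $A=\operatorname{diag}(A_u,A_s)$, where $A_u$ has spectrum $\Lambda$ and $A_s$ is Schur. The corresponding pair $(A_u,B_u)$ is controllable. Factor
\[
\det(zI-A_u)=\varphi(z)q(z),\quad \varphi(z)=\prod_{\lambda\in\Lambda}(z-\lambda),\quad q(z)=\prod_{l=1}^m(z-\lambda_l),
\]
where $m\ge0$ and $\lambda_l\in\Lambda$. For $0<r<1$, define the real polynomial $q_r(z)=\prod_{l=1}^m(z-r\lambda_l)$.

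Take $c=\pm1$ and a real monic polynomial $g$ of degree $p$ that vanishes on $\Lambda$. By controllability, there is a gain $K=(K_u,0)$ with
\begin{equation}\label{design1}
K(zI-A)^{-1}B=\frac{\epsilon c\,q_r(z)}{\varphi(z)q(z)} .
\end{equation}
Set $K_c=0$, and take a minimal realization
\begin{equation}\label{design2}
D_c+C_c(zI-A_c)^{-1}B_c=\frac{\varphi(z)}{g(z)} .
\end{equation}
Its order is $p-|\Lambda|$, because $g/\varphi$ is a polynomial of that degree.

For a rational function, let $\|\cdot\|_1$ denote the sum of the moduli of its Laurent coefficients at infinity. This norm is submultiplicative.

\begin{theorem}\label{th-design}
Let $(A,B)$ be stabilizable, with $\rho(A)\le1$ and $\Lambda\ne\emptyset$. Consider a network with a spanning tree of depth at most $D$, and let \eqref{delta} and \eqref{alpha} hold. If
\begin{equation}\label{condition}
\|z^p-c-g\|_1+(1-r)\,p\,(2^m-1)\,\|g\|_1<\frac{\alpha^D}{D},
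\end{equation}
then the controller \eqref{design1}--\eqref{design2} achieves structural consensus, with exponential convergence.
\end{theorem}

\noindent{\it Proof:}
Since $g$, $q$ and $q_r$ are monic, we can expand
\[
h(z):=z^p-c-\frac{g(z)q(z)}{q_r(z)}=\sum_{t\ge1}h_tz^{p-t}.
\]
The coefficients are real and decay exponentially, as all finite poles have modulus $r$. We first bound $\|h\|_1$. Let
\[
f_l=\frac{z-\lambda_l}{z-r\lambda_l}=1-\frac{(1-r)\lambda_l}{z-r\lambda_l}.
\]
Then $\|f_l\|_1=2$ and $1-f_l=(1-r)\lambda_lf_l/(z-\lambda_l)$. Telescoping the product $q/q_r=f_1\cdots f_m$ yields
\[
h=(z^p-c-g)+(1-r)\sum_{l=1}^m\lambda_l\,\frac{g}{z-\lambda_l}\,f_1\cdots f_l .
\]
Write $g=\sum_jg_jz^j$. For $\lambda\in\Lambda$ and $0\le t<p$, the coefficient of $z^t$ in the polynomial $g/(z-\lambda)$ is
\[
\sum_{j>t}g_j\lambda^{j-t-1}=-\sum_{j\le t}g_j\lambda^{j-t-1},
\]
so its modulus is at most $\|g\|_1/2$. Hence $\|g/(z-\lambda)\|_1\le p\|g\|_1/2$. Since $\sum_{l=1}^m2^l=2(2^m-1)$, the norm $\|h\|_1$ is at most the left side of \eqref{condition}.

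Next, stack the signals into $y[k]\in\R^N$ and $\zeta[k]=-L[k]y[k]$, and extend them by zero to $k<0$. Let $z$ act as the forward shift. Laurent series at infinity then act on sequences that vanish at all sufficiently negative times, and this action respects products. The output $y_i$ is produced by the cascade of \eqref{design2} and $(A_u,B_u,K_u)$, which has characteristic polynomial $gq$ and transfer function $\epsilon cq_r/(gq)$. By the Cayley--Hamilton theorem,
\[
(gq\,y)[k]=\epsilon c\,(q_r\zeta)[k],\qquad k\ge0,
\]
for every initial state. Define $\omega=(z^p-c-h)y-\epsilon c\,\zeta$. Then $(q_r\omega)[k]=0$ for $k\ge0$, so $\omega[k]$ decays exponentially. The definition of $\omega$ is equation \eqref{perturbed}. By Lemma~\ref{lem-gain}, all differences $y_i-y_j$ decay exponentially, and so do all $\zeta_i$.

Finally, $b(z)=\epsilon c\,q_r(z)\det(zI-A_s)$ has all its roots in the open unit disk. Every unobservable eigenvalue of $(\hat K,\hat A)$ is a root of $b$, so this pair is detectable. Choose $H$ such that $\hat A-H\hat K$ is Schur. The difference $\Delta=\xi_i-\xi_j$ satisfies
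\[
\Delta[k+1]=(\hat A-H\hat K)\Delta[k]+H(y_i[k]-y_j[k])+\hat B(\zeta_i[k]-\zeta_j[k]),
\]
and therefore decays exponentially.
\eproof

For integrator chains the design is static and has a closed form.

\begin{corollary}\label{cor-chain}
Let $A$ be the $n\times n$ upper triangular Jordan block with eigenvalue $1$, and let $B=(0,\dots,0,1)^\mathsf{T}$. Consider a network with a spanning tree of depth at most $D$, and let \eqref{delta} and \eqref{alpha} hold. If $0<\kappa<1$ and $(2^n-2)\kappa<\alpha^D/D$, then the static gain $K=(\gamma_1,\dots,\gamma_n)$ with
\[
\gamma_l=\epsilon\binom{n-1}{l-1}\kappa^{\,n-l}
\]
achieves structural consensus. For double integrators, the conditions on the position gain $\gamma_1$ and the velocity gain $\gamma_2$ are
\begin{equation}\label{second}
\gamma_2=\epsilon,\qquad 0<\gamma_1<\frac{\alpha^D}{2D}\,\gamma_2 .
\end{equation}
\end{corollary}

\noindent{\it Proof:}
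We have $K(zI-A)^{-1}B=\sum_l\gamma_l(z-1)^{l-1-n}=\epsilon(z-1+\kappa)^{n-1}/(z-1)^n$. Apply Theorem~\ref{th-design} with $g=z-1$, $p=c=1$, $m=n-1$ and $r=1-\kappa$.
\eproof

\begin{remark}
If $\Lambda$ lies in the root set of $z^p-c$, then $g=z^p-c$ satisfies \eqref{condition} for $r$ close to $1$. The inequality is strict, so it survives if the roots of $g$ outside $\Lambda$ are multiplied by a number slightly below $1$. This makes $A_c$ Schur without changing its order. The controller states and the inputs $u_i$ then tend to zero exponentially.
\end{remark}

\subsection{Lower Bound on the Controller Order}

We now construct weights that sustain a disagreement forever. At the frequencies in $\Lambda$, an agent oscillates without input. If the weights can be modulated so that the coupling signal contains none of these frequencies, a weak coupling only perturbs the oscillation and does not damp it. Two lemmas produce such a modulation.

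A finite subset $S$ of the unit circle is \emph{symmetric} if it is closed under conjugation. For such a set, let $\T(S)$ be the space of real sequences
\[
f[k]=\sum_{\mu\in S}\hat f(\mu)\mu^k .
\]
It has dimension $|S|$. Let $S^t$ be the set of products of $t$ elements of $S$, repetitions allowed. Note that $S\subseteq S^3$, since $\mu=\mu\mu\bar\mu$. On all these spaces we use the inner product
\[
\langle f,f'\rangle=\lim_{T\to\infty}\frac1T\sum_{k=0}^{T-1}f[k]f'[k]=\sum_\mu\hat f(\mu)\overline{\hat f'(\mu)}
\]
and its norm $\|\cdot\|$. We also write $\|f\|_\infty=\sup_k|f[k]|$. Products of sequences are pointwise.

\begin{lemma}\label{lem-complete}
Let $S$ be nonempty and symmetric. Suppose that some nonzero $f\in\T(S)$ satisfies $fe=0$ for all $e$ in a linear hyperplane of $\T(S)$. Then $S$ is complete.
\end{lemma}

\noindent{\it Proof:}
A Vandermonde matrix with distinct nodes is invertible, so $f$ cannot vanish at $|S|$ consecutive times. Hence $f[k]\ne0$ and $f[k+p]\ne0$ for some $k$ and some $1\le p\le|S|$. The evaluations at $k$ and at $k+p$ are nonzero functionals on $\T(S)$, and both vanish on the hyperplane. They are therefore proportional: there is a real $c$ with $e[k+p]=c\,e[k]$ for all $e\in\T(S)$. Taking for $e$ the real and imaginary parts of the sequence of powers of $\mu$ gives $\mu^p=c$ for every $\mu\in S$. Thus $c=\pm1$. The polynomial $z^p-c$ has only $p\le|S|$ roots, so $S$ consists of all of them.
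\eproof

\begin{lemma}\label{lem-graph}
Let $S$ be nonempty, symmetric and not complete, and let $0<\delta<1$. There exist
\begin{itemize}
\item a graph $\mathcal H_S$ on nodes $0,1,\dots,M$, with $M\ge1$, in which node $0$ has no neighbor and is a neighbor of every other node,
\item sequences $v_i\in\T(S)\setminus\{0\}$ and $w_i\in\T(S^3\setminus S)$ for $1\le i\le M$,
\item a number $\tau_S>0$,
\end{itemize}
with the following property. If $y_0=0$ and the real sequences $y_i,\zeta_i$ satisfy $\|y_i-v_i\|_\infty\le\tau_S$ and $\|\zeta_i-w_i\|_\infty\le\tau_S$ for $1\le i\le M$, then there are weights $a_{ij}[k]\in[1-\delta,1+\delta]$ on the edges of $\mathcal H_S$ such that
\begin{equation}\label{realize}
\zeta_i[k]=\sum_{j\in\mathbb N_i}a_{ij}[k](y_j[k]-y_i[k]),\qquad 1\le i\le M,\quad k\ge0.
\end{equation}
\end{lemma}

\noindent{\it Proof:}
Put $V=\T(S)$ and $d=|S|$. The sets $\{1\}$ and $\{-1\}$ are complete, so $d\ge2$. Let $\Pi$ be the orthogonal projection of $\T(S^3)$ onto $V$. It deletes the frequencies outside $S$.

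\emph{Step 1: the effect of a modulation.}
For $e=(e_1,\dots,e_{d-1})\in V^{d-1}$, define the linear map
\[
\Phi_e:\T(S^2)^{d-1}\to V,\qquad \Phi_e(\sigma)=\Pi\sum_{l=1}^{d-1}\sigma_le_l .
\]
Suppose that $e$ is orthonormal and that $f\in V$ is orthogonal to the range of $\Phi_e$. Taking $\sigma_l=fe_l$ and the other components zero gives $0=\langle f,fe_l^2\rangle=\|fe_l\|^2$. Thus $fe_l=0$ for all $l$, and Lemma~\ref{lem-complete} gives $f=0$. So $\Phi_e$ is onto.

The orthonormal tuples form a compact set, and the $d$-th singular value of $\Phi_e$ is continuous in $e$. Hence there are $\nu_0,C_0>0$ such that the following holds. If $\max_l\|e_l'-e_l\|\le\nu_0$ for some orthonormal $e$, then every $f\in V$ can be written as
\begin{equation}\label{inverse}
f=\Phi_{e'}(\sigma)\quad\text{with}\quad\max_l\|\sigma_l\|_\infty\le C_0\|f\|.
\end{equation}

\emph{Step 2: the graph.}
Let $\nu>0$ be small. Let $X$ be a finite subset of the unit sphere of $V$ that comes within $\nu^2$ of every point of the sphere. For each $v\in X$, choose an orthonormal basis $e_1,\dots,e_{d-1}$ of $v^\perp$. The points $v\pm\nu e_l$ lie within $\nu^2/2$ of the sphere, so there are $v_l^\pm\in X$ with
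\[
\|v_l^\pm-(v\pm\nu e_l)\|\le2\nu^2 .
\]
The vectors $e_l'=(v_l^+-v)/\nu$ satisfy $\|e_l'-e_l\|\le2\nu$. Fix $\nu$ so small that $2\nu\le\nu_0$, $4dC_0\nu\le\delta/2$ and $\nu<1/(4d)$. By the last inequality, the points $v,v_1^\pm,\dots,v_{d-1}^\pm$ are distinct, and $v,e_1',\dots,e_{d-1}'$ form a basis of $V$.

Let $R_0=\lceil\nu^{-2}\rceil$. The graph $\mathcal H_S$ consists of node $0$, with $v_0=0$, and $R_0$ copies of each $v\in X$. A copy $i$ of $v$ carries $v_i=v$. Its neighbors are node $0$ and all copies of the points $v_l^\pm$.

\emph{Step 3: removing the frequencies in $S$.}
Let $i$ be a copy of $v$. Assign the weight $a^0_{ij}[k]=1+\sigma_l[k]$ when $j$ is a copy of $v_l^+$, where $\sigma_l\in\T(S^2)$, and assign $a^0_{ij}[k]=1$ to the other neighbors. Then
\[
w_i:=\sum_{j\in\mathbb N_i}a^0_{ij}(v_j-v_i)=R_0\nu\Big(f+\sum_l\sigma_le_l'\Big),
\]
where
\[
f=\frac1\nu\Big(\sum_l(v_l^++v_l^--2v)-\frac{v}{R_0}\Big),\qquad \|f\|\le4d\nu .
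\]
By \eqref{inverse}, we can choose $\sigma$ with $\Phi_{e'}(\sigma)=-f$ and $\|\sigma_l\|_\infty\le\delta/2$. Then $w_i\in\T(S^3)$ and $\Pi w_i=0$, so $w_i\in\T(S^3\setminus S)$.

\emph{Step 4: absorbing small errors.}
For each $i\ge1$, the vectors $v_j-v_i$ with $j\in\mathbb N_i$ span $V$. Hence $\psi\mapsto\sum_{j\in\mathbb N_i}|\psi(v_j-v_i)|$ is a norm on the dual of $V$. Evaluation at time $k$ is a functional of norm $\sqrt d$ for every $k$. Consequently, there is $c_0>0$ with
\[
\sum_{j\in\mathbb N_i}|v_j[k]-v_i[k]|\ge2c_0\qquad\text{for all }i\ge1,\ k\ge0 .
\]
If $\tau_S$ is small enough, all sequences $y_i,\zeta_i$ as in the statement satisfy
\[
s_i:=\sum_{j\in\mathbb N_i}|y_j-y_i|\ge c_0
\]
at all times, and the error $E_i:=\zeta_i-\sum_{j\in\mathbb N_i}a^0_{ij}(y_j-y_i)$ satisfies $\|E_i\|_\infty\le c_0\delta/2$. The weights
\[
a_{ij}[k]=a^0_{ij}[k]+\frac{E_i[k]}{s_i[k]}\operatorname{sign}(y_j[k]-y_i[k])
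\]
then lie in $[1-\delta,1+\delta]$ and satisfy \eqref{realize}.
\eproof

The network must be chosen before the controller. We therefore include graphs $\mathcal H_S$ for several sets $S$ and at several coupling strengths, and show that each controller fails on at least one of them.

\begin{theorem}\label{th-lower}
Let $0<\delta<1$, and let $\ell\ge0$ be an integer. Suppose that $(A,B)$ is not stabilizable, or $\rho(A)>1$, or $\ell<\ell^*(A)$. Then there is a leader-following network, with unit nominal weights and a spanning tree of depth at most two, on which no controller \eqref{controller} of order $\ell$ achieves structural consensus.
\end{theorem}

\noindent{\it Proof:}
If $(A,B)$ is not stabilizable, the difference of any two agents has an uncontrollable mode that does not decay, so any such network will do. For the other cases, we start from a network with a leader, $W$ \emph{relays} whose only neighbor is the leader, and one \emph{monitor} whose neighbors are all the relays. Agents added later will not be neighbors of any of these.

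Suppose that a controller of order $\ell$ achieves structural consensus, and use the nominal weights. With the leader at zero, a relay evolves by $\hat A-\hat B\hat K$. With the relays also at zero, the monitor evolves by $\hat A-W\hat B\hat K$. Both matrices must be Schur. Their characteristic polynomials are monic of degree $n+\ell$, and they equal
\begin{equation}\label{schur}
\chi+b\qquad\text{and}\qquad\chi+Wb .
\end{equation}
If $A$ has an eigenvalue $\lambda$ with $|\lambda|>1$, then $\chi(\lambda)=0$. Evaluating \eqref{schur} at $\lambda$ gives
\[
W(|\lambda|-1)^{n+\ell}\le W|b(\lambda)|\le(|\lambda|+1)^{n+\ell},
\]
which is false for large $W$. It remains to treat the case $\ell<\ell^*(A)$, in which $|\Lambda|\ge2$.

\emph{Step 1: a bound valid for all successful controllers.}
Since $\chi+b$ has no root on the unit circle, $\chi$ and $b$ have no common root there. So $G(\mu)=b(\mu)/\chi(\mu)\in\mathbb C\cup\{\infty\}$ is defined for $|\mu|=1$, and $G=\infty$ on $\Lambda$.

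Let $\Omega=\Lambda^{3^{\ell+1}}$. This finite symmetric set contains $\Lambda^{3^j}$ for $0\le j\le\ell+1$. Let $2\varrho$ be the least distance between two of its points. At most $\ell$ points of $\Omega$ lie at distance less than $\varrho$ from an eigenvalue of $A_c$. At any other point $\mu\in\Omega\setminus\Lambda$,
\[
|\chi(\mu)|\ge\varrho^\ell\,|\det(\mu I-A)|>0,\qquad |\chi(\mu)+Wb(\mu)|\le2^{n+\ell}.
\]
Hence there is $C_1\ge1$, depending only on $A$ and $\ell$, such that
\begin{equation}\label{small}
|G(\mu)|\le C_1/W\quad\text{for all but at most $\ell$ points }\mu\in\Omega\setminus\Lambda .
\end{equation}

\emph{Step 2: the network.}
Let $\mathcal S$ be the family of symmetric sets $S$ with $\Lambda\subseteq S\subseteq\Omega$ and $|S|\le|\Lambda|+\ell$. None of them is complete, because $\ell<\ell^*(A)$. Apply Lemma~\ref{lem-graph} to each. Choose $\tau\in(0,1)$ such that
\begin{equation}\label{tau}
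\tau\sum_\mu|\hat v_i(\mu)|\le\tau_S,\qquad \tau\sum_\mu|\hat w_i(\mu)|\le\tau_S
\end{equation}
for every $S\in\mathcal S$ and every node $i\ge1$ of $\mathcal H_S$. Fix an integer $Q>\tau^{-2}$, the set $\mathcal R=\{1,Q,\dots,Q^{|\Omega|}\}$, and an integer $W\ge C_1Q^{|\Omega|}/\tau$.

For each pair $(S,R)\in\mathcal S\times\mathcal R$, add the following block to the network. Replace every node of $\mathcal H_S$ by $R$ copies, and every edge $(j,i)$ by all edges from copies of $j$ to copies of $i$. Use $R$ of the relays as the copies of node $0$, and new agents for all other copies. All nominal weights are $1$, and the leader reaches every agent in at most two steps. This network depends only on $A$, $\ell$ and $\delta$.

\emph{Step 3: choosing a block.}
Suppose that some controller of order $\ell$ achieves structural consensus on this network. For each $\mu\in\Omega$, at most one $R\in\mathcal R$ satisfies $\tau<R|G(\mu)|<1/\tau$. Since $|\mathcal R|>|\Omega|$, we can fix $R\in\mathcal R$ such that every $\mu\in\Omega$ satisfies
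\[
R|G(\mu)|\ge1/\tau\qquad\text{or}\qquad R|G(\mu)|\le\tau .
\]
Let $Z$ be the set of points of the first kind. It is symmetric and contains $\Lambda$. By \eqref{small} and the choice of $W$, it has at most $|\Lambda|+\ell$ elements.

Define $S_0=\Lambda$ and $S_{j+1}=S_j^3\cap Z$. These sets are symmetric, they form an increasing chain inside $Z$, and $S_j\subseteq\Lambda^{3^j}$. Hence $S_{j+1}=S_j$ for some $j\le\ell$. The set $S=S_j$ belongs to $\mathcal S$, satisfies $S^3\subseteq\Omega$, and
\begin{equation}\label{split}
R|G|\ge1/\tau\ \text{ on }S,\qquad R|G|\le\tau\ \text{ on }S^3\setminus S .
\end{equation}

\emph{Step 4: a solution without consensus.}
By \eqref{split}, $b$ has no root in $S$ and $\chi$ has no root in $S^3\setminus S$. For each node $i\ge1$ of $\mathcal H_S$, put
\[
t_i(\mu)=\begin{cases}\hat v_i(\mu)/b(\mu),&\mu\in S,\\ R\,\hat w_i(\mu)/\chi(\mu),&\mu\in S^3\setminus S,\end{cases}
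\]
and
\begin{equation}\label{solution}
\xi_i[k]=\sum_{\mu\in S^3}t_i(\mu)\,\mu^k\operatorname{adj}(\mu I-\hat A)\hat B .
\end{equation}
This sequence is real, since its terms come in conjugate pairs or are real. The identity $(\mu I-\hat A)\operatorname{adj}(\mu I-\hat A)=\chi(\mu)I$ shows that it solves \eqref{loop} with
\begin{align*}
y_i[k]&=v_i[k]+\sum_{\mu\in S^3\setminus S}R\,G(\mu)\,\hat w_i(\mu)\,\mu^k,\\
\frac{\zeta_i[k]}{R}&=w_i[k]+\sum_{\mu\in S}\frac{\hat v_i(\mu)}{R\,G(\mu)}\,\mu^k,
\end{align*}
where $1/\infty=0$. By \eqref{tau} and \eqref{split}, both sums have modulus at most $\tau_S$. Lemma~\ref{lem-graph}, applied to $y_i$ and $\zeta_i/R$, gives weights in $[1-\delta,1+\delta]$ on $\mathcal H_S$ with
\[
\zeta_i[k]=R\sum_{j\in\mathbb N_i}a_{ij}[k](y_j[k]-y_i[k]),\qquad y_0=0 .
\]
In the block $(S,R)$, give every copy of $i$ the state $\xi_i[k]$ and every copy of the edge $(j,i)$ the weight $a_{ij}[k]$. Keep all other agents at zero and all other weights nominal. This is an exact solution of the closed loop with admissible weights. The output of the leader is zero. On the other hand, $y_i$ has the nonzero component $v_i$ in $\T(S)$, so it has positive mean square and does not tend to zero. This contradicts structural consensus.
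\eproof

\begin{remark}\label{rem-nominal}
Theorem~\ref{th-lower} remains true if the weights at time $0$ must be nominal, as in \cite{fang}. Suppose that a controller succeeds in that sense. Only Step~4 uses weights that are not nominal. Let $\mathcal X$ be the subspace of network states from which all admissible weights lead to consensus. It contains every state reached after one nominal step, and it is invariant under every admissible transition matrix. These matrices are affine in the weights, so $\mathcal X$ is also invariant under $I\otimes\hat A$ and under each edge map $\xi\mapsto\mathbf e_i\otimes\hat B(y_j-y_i)$, $j\in\mathbb N_i$, where $\mathbf e_i$ is the $i$-th unit vector.

As $G$ has at least two poles, $\hat K\hat A$ is not a multiple of $\hat K$. Pick $\xi^\circ$ with $\hat K\xi^\circ=0\ne\hat K\hat A\xi^\circ$. A nominal step sends $\mathbf e_i\otimes\xi^\circ$ to $\mathbf e_i\otimes\hat A\xi^\circ\in\mathcal X$. The two invariances then give $\mathbf e_i\otimes\hat A^t\hat B\in\mathcal X$ for every follower $i$ and all $t\ge0$. Thus $\mathcal X$ contains the initial state built from \eqref{solution}, which is a contradiction.
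\end{remark}

\subsection{The Solvability Condition}

\begin{theorem}\label{th-main}
For the single-input agents \eqref{agent} and an integer $\ell\ge0$, the following statements are equivalent.
\begin{enumerate}
\item[(i)] For every network with a spanning tree and every $\delta$ satisfying \eqref{delta}, some controller \eqref{controller} of order $\ell$ achieves structural consensus.
\item[(ii)] There is a $\delta\in(0,1)$ such that, for every leader-following network with unit nominal weights, some controller \eqref{controller} of order $\ell$ achieves structural consensus.
\item[(iii)] The pair $(A,B)$ is stabilizable, $\rho(A)\le1$, and $\ell\ge\ell^*(A)$.
\end{enumerate}
In particular, (i) holds for static gains if and only if $(A,B)$ is stabilizable, $\rho(A)\le1$, and $\Lambda$ is empty or complete.
\end{theorem}

\noindent{\it Proof:}
Statement (i) contains (ii), and (ii) implies (iii) by Theorem~\ref{th-lower}. Assume (iii). If $\Lambda=\emptyset$, then $A$ is Schur and the zero controller works. Otherwise, $\Lambda$ lies in the root set of some $z^p-c$ with $c=\pm1$ and $p-|\Lambda|\le\ell$. Apply Theorem~\ref{th-design} with $g=z^p-c$ and $r$ close to $1$.
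\eproof

When $\ell^*(A)=\infty$, each individual network can still be handled.

\begin{corollary}\label{cor-unbounded}
Let $(A,B)$ be stabilizable with $\rho(A)\le1$, and suppose that some $\lambda\in\Lambda$ is not a root of unity. For each network with a spanning tree and each $\delta$ satisfying \eqref{delta}, a controller \eqref{controller} of finite order achieves structural consensus. For each fixed $\delta\in(0,1)$, the least such order is unbounded over the leader-following networks with unit nominal weights.
\end{corollary}

\noindent{\it Proof:}
The second claim follows from Theorem~\ref{th-lower}. For the first, Dirichlet's approximation theorem gives a sequence of integers $p\to\infty$ along which $\max_{\lambda\in\Lambda}|\lambda^p-1|\to0$. Let $U_p$ be the polynomial of degree less than $|\Lambda|$ that agrees with $z^p-1$ on $\Lambda$. It is real, and $\|U_p\|_1\to0$ along this sequence. Take $c=1$ and $g=z^p-1-U_p$, where $p\ge|\Lambda|$ and $\|U_p\|_1<\alpha^D/D$. Then \eqref{condition} holds for $r$ close to $1$.
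\eproof

\section{Cryptographic Implementation}\label{sec-crypto}

To evaluate \eqref{controller}, agent $i$ needs from each neighbor $j$ only the message
\[
\zeta_{ij}[k]=a_{ij}[k](y_j[k]-y_i[k]).
\]
Paillier encryption $\mathcal E$ turns sums of plaintexts into products of ciphertexts \cite{paillier}, so this message can be computed on encrypted data. Algorithm~\ref{alg} does so for an agent Alice, indexed by $\al$, and her neighbor Bob, indexed by $\bo$. It is the first order exchange of \cite{fang}, which builds on \cite{ruan}, applied to the scalar $y_i$. One ciphertext travels in each direction per step, whatever the values of $n$ and $\ell$. As in \cite{fang}, the physical channel is bidirectional.

\begin{algorithm}[ht]
\caption{Encrypted exchange at time $k$}\label{alg}
\textbf{Preparation.} Alice has sent Bob her public key, which defines $\mathcal E_\al$. Bob privately draws $a_{\al\bo}[k]$ from $(\bar a_{\al\bo}-\delta,\bar a_{\al\bo}+\delta)$.\\
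\textbf{Step 1} (Alice). Send $\mathcal E_\al(-y_\al[k])$ to Bob.\\
\textbf{Step 2} (Bob). Using fresh encryptions, return
\[
\mathcal E_\al(0)\,\big(\mathcal E_\al(y_\bo[k])\,\mathcal E_\al(-y_\al[k])\big)^{a_{\al\bo}[k]} .
\]
\textbf{Step 3} (Alice). Decrypt the reply to obtain $\zeta_{\al\bo}[k]$.
\end{algorithm}

We analyze the algorithm in an \emph{ideal model}: the rounding of real numbers to integer plaintexts is ignored, and a ciphertext reveals its plaintext to the key owner and nothing else. A coalition $\mathcal C$ then observes the states of its members, the weights $a_{ij}[k]$ with $j\in\mathcal C$, and the messages $\zeta_{ij}[k]$ with $i\in\mathcal C$. The next proof adapts the indistinguishability argument of \cite{ruan}, with controllability replacing the one-step correction used there.

\begin{theorem}\label{th-privacy}
Under the assumptions of Theorem~\ref{th-design}, let $(A,B)$ be controllable, and implement the controller of that theorem, of order $\ell$, by Algorithm~\ref{alg} in the ideal model. Let the coalition $\mathcal C$ exclude Bob and at least one of his neighbors. Suppose that, for $0\le k<n+\ell$, the weights lie in their open intervals and $y_\bo[k]\ne y_i[k]$ for all $i\ne\bo$. Then structural consensus is achieved and Bob's privacy is preserved against $\mathcal C$. For any fixed initial controller states, the hypothesis on the outputs holds for Lebesgue almost all initial agent states and weights at these times.
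\end{theorem}

\noindent{\it Proof:}
Consensus follows from Theorem~\ref{th-design}. The system \eqref{design2} is minimal and has no finite zeros, so its cascade $(\hat A,\hat B)$ with the controllable pair $(A,B)$ is controllable. For $\Delta\in\R^n$, choose inputs $\tilde\zeta[k]$, linear in $\Delta$, that steer
\[
\tilde\xi[k+1]=\hat A\tilde\xi[k]+\hat B\tilde\zeta[k],\qquad\tilde\xi[0]=(\Delta^\mathsf{T},0)^\mathsf{T},
\]
to zero at time $n+\ell$, with $\tilde\zeta[k]=0$ from then on. Give Bob the trajectory $\xi_\bo'=\xi_\bo+\tilde\xi$, with output $y_\bo'$, and leave all other trajectories unchanged.

Let $\ca\notin\mathcal C$ be a neighbor of Bob. For $k<n+\ell$, change the following weights and no others:
\begin{align*}
a'_{i\bo}&=a_{i\bo}\,\frac{y_\bo-y_i}{y'_\bo-y_i}\qquad\text{whenever }\bo\in\mathbb N_i,\\
a'_{\bo\ca}&=\frac{\zeta_\bo+\tilde\zeta-\sum_{j\in\mathbb N_\bo\setminus\{\ca\}}a_{\bo j}(y_j-y'_\bo)}{y_\ca-y'_\bo}.
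\end{align*}
These finitely many numbers are continuous in $\Delta$ near $0$, and they equal the original weights at $\Delta=0$. For small $\Delta$ they therefore lie in the open intervals. The first formula preserves every message sent by Bob. The second gives him the coupling signal $\zeta_\bo+\tilde\zeta$. We obtain a valid execution in which Bob starts from $x_\bo[0]+\Delta$. The changed weights are drawn by $\bo$ or $\ca$, and the changed messages are received by $\bo$. Hence the observations of $\mathcal C$ are the same at all times.

For the last claim, $y_\bo[k]-y_i[k]$ is a polynomial in the initial agent states and the weights. At zero weights it equals $KA^k(x_\bo[0]-x_i[0])$ plus a constant. We have $KA^k\ne0$, because $K_u\neq0$ and $A_u$ is invertible. So the polynomial is nonzero and vanishes only on a null set.
\eproof

\begin{remark}
Theorem~\ref{th-privacy} rules out exact recovery of the initial state. It does not bound the accuracy of statistical estimates. It also does not cover a leader, and this exception is unavoidable. If the leader's controller starts at zero, every follower converges to the leader's free motion. A follower's full trajectory then determines the leader's initial state up to the stable subspace of $A$, which is trivial for integrator chains.
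\end{remark}

\section{Examples}\label{sec-examples}

We begin with two double integrators, a leader and a follower, with nominal weight $1$ and $\delta=1/2$. The nonzero Laplacian eigenvalue is real and lies in $[1/2,3/2]$. In the notation of \cite[Lemmas~1 and 2]{fang}, take
\[
r_{\min}=\tfrac12,\quad r_{\max}=\tfrac32,\quad \cot\theta_{\max}=\tfrac{1500}{19},\quad \varrho=\tfrac{19}{100},\quad \kappa=\tfrac54 .
\]
The condition imposed there reads $1/5<\kappa<(19/15)\cos\theta_{\max}$, and it holds. The resulting parameters are $\rho=4/3$, $\gamma_1=3/2$ and $\gamma_2=2$. When the weight is $a$, the tracking error is multiplied by
\[
F(a)=\begin{bmatrix}1&1\\-3a/2&1-2a\end{bmatrix},
\]
which is Schur for every $a\in[1/2,3/2]$. However,
\[
F(3/2)F(1/2)=\begin{bmatrix}1/4&1\\-3/4&-9/4\end{bmatrix}
\]
has the eigenvalue $-1-\sqrt{13}/4$. Since $F(1)$ is invertible, the weights $1,\frac12,\frac32,\frac12,\frac32,\dots$ make some error trajectory unbounded. Thus \cite[Theorem~2]{fang} fails as stated. For the same network, \eqref{second} guarantees structural consensus with $\gamma_2=1/2$ and any $0<\gamma_1<1/16$.

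Next, consider a controllable oscillator with $n=2$ and $\Lambda=\{e^{\pm\mathrm j\theta}\}$, where $0<\theta<\pi$. If $\theta/\pi=s/p$ in lowest terms, the smallest complete set containing $\Lambda$ has $p$ elements. Table~\ref{tab} lists the resulting orders.

\begin{table}[ht]
\centering
\caption{Least controller order that suffices for all networks with a spanning tree.}\label{tab}
\begin{tabular}{|l|c|}
\hline
Agent & $\ell^*(A)$\\
\hline
Integrator chain of any length & $0$\\
Oscillator, $\theta=\pi/2$ & $0$\\
Oscillator, $\theta=\pi/3$ or $2\pi/3$ & $1$\\
Oscillator, $\theta/\pi=s/p$ in lowest terms & $p-2$\\
Oscillator, $\theta/\pi$ irrational & $\infty$\\
\hline
\end{tabular}
\end{table}

For $\theta=2\pi/3$, take
\[
A=\begin{bmatrix}0&1\\-1&-1\end{bmatrix},\qquad B=\begin{bmatrix}0\\1\end{bmatrix},\qquad K=\begin{bmatrix}\epsilon&0\end{bmatrix}.
\]
The missing root of $z^3-1$ is supplied by the accumulator $\eta_i[k+1]=\eta_i[k]+\zeta_i[k]$, $u_i=\eta_i$. The outputs then obey $y[k+3]=(I-\epsilon L[k])y[k]$, which consists of three interleaved averaging processes. By Theorem~\ref{th-lower}, there are networks on which no static gain can replace this controller.

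Finally, the cancellation in Lemma~\ref{lem-graph} can be seen directly on a bidirectional ring of $N\ge3$ oscillators. Put $\psi_i[k]=\theta k+2\pi i/N$, $v_i=\cos\psi_i$ and $a_{i,i\pm1}=1\mp2\tan(\pi/N)\sin2\psi_i$. Then
\[
\sum_{j=i\pm1}a_{ij}(v_j-v_i)=-4\sin^2(\pi/N)\cos3\psi_i .
\]
A modulation of size $O(1/N)$ moves the entire coupling signal to the third harmonic. That harmonic lies in $\Lambda$ only when $\theta=\pi/2$, the one angle for which static gains suffice on all networks.

\section{Conclusion}\label{sec-conclusion}

For identical single-input linear agents with identical time-invariant linear controllers and scalar coupling, we have characterized when a given controller order suffices for structural consensus on all directed networks with a spanning tree. Beyond stabilizability and the absence of exponentially unstable modes, the answer depends only on the set of eigenvalues on the unit circle. It is the same for small and large weight variations, and with or without a leader. The gain bound \eqref{condition} and the size of the network in Theorem~\ref{th-lower} have not been optimized. The least order for one prescribed network, and the corresponding characterization for several inputs or vector messages, are not determined here.

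\end{document}
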